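# The Complexity of Approximate Regularity for Solution Concepts with the Reduction Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott describes lexicographic max-ordering by two properties, reduction and regularity. We determine how far regularity must be weakened before a solution concept with the reduction property can be optimized in polynomial time on path problems with additive weights. If the max-ordering optimum is $M$, minimizing the sum of the $Q$ objectives guarantees a worst objective of at most $QM$. Consider any concept that has the reduction property for all numbers of objectives. If it improves this guarantee by one unit, for a single pair $(Q,M)$, it is strongly NP-hard when the number of objectives is part of the input. If for some $Q$ the improvement tends to infinity with $M$, it is intractable for two objectives, unless NP has polynomial-size circuits for infinitely many input lengths. Every constant improvement is attainable for a fixed number of objectives. For concepts based on a total order, without the reduction property, the threshold for fixed $Q$ is a polylogarithmic improvement, assuming the non-uniform exponential time hypothesis.

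**Keywords:** Multiple Criteria, Combinatorial Optimization, Max-Ordering, Reduction Property, Scalarization, Computational Complexity

**AMS subject classification:** 90C29, 90C27, 68Q17

## 1 Introduction

We consider problems with a finite set $\mathcal F$ of feasible solutions and $Q$ objectives $f_q:\mathcal F\to\mathbb N=\{0,1,2,\dots\}$, all to be minimized. In complexity statements the solutions are subsets of a ground set and $f(F)=\sum_{e\in F}w(e)$, with weights $w(e)\in\mathbb N^Q$ given in binary.

Our lower bounds hold for the **selection problem**, in which the ground set is divided into groups and a feasible solution takes one element from each group. Replacing the groups by bundles of parallel edges in series shows that this is a special case of both the shortest path and the spanning tree problem. Our algorithms work for paths in acyclic digraphs.

Ehrgott [4] defines a solution concept as a rule that compares objective vectors by a partial order, and he singles out two properties. *Regularity* asks that optimal solutions minimize the worst objective. *Reduction* asks that the rule confirm its own choice when some objectives are fixed at the chosen values. In social choice such conditions are called separability or consistency [9]. A decision maker who cares about the worst objective has the following options.

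**Lexicographic max-ordering** The Lex-MO concept has both properties [4]. However, minimizing the worst objective is NP-hard for trees and paths with two objectives [5, 11].

**The sum of the objectives** This concept has the reduction property and is easy to optimize. Its worst objective may be $Q$ times the optimum [1]. The limits of weighted sums in general are determined in [2].

**Approximation algorithms** For fixed $Q$ the worst objective of a path can be approximated within $1+\varepsilon$ in fully polynomial time [10]. For selection problems with arbitrary $Q$ the factor $O(\log Q/\log\log Q)$ is attainable [8]. These algorithms make no promise of consistency.

**Other scalarizations** Norms and more general scalarizing functions can approximate better than the sum [6], provided that the scalarized problem can be solved.

It is natural to look for a concept between the first two options: one that keeps the reduction property, is nearly regular, and is tractable. We show that, under complexity assumptions stated below, the sum can hardly be improved. The hardness results we know of treat particular objective functions. Ours cover all concepts in a class, with no assumption of continuity, convexity or computability. They resemble the lower bounds for maximal-in-range auctions [3], where an approximation guarantee also forces an algorithm to solve a hidden hard problem exactly.

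Section 2 defines the gain of a concept over the sum. Section 3 derives consequences of the reduction property. Section 4 contains the main result and shows that, unless P = NP, the sum is the only symmetric concept with the reduction property that is tractable for unbounded $Q$. Section 5 treats concepts given for a single number of objectives, and Section 6 concludes.

## 2 The Gain of a Solution Concept

The first two definitions are those of [4]. We do not use the characterization theorem of that paper.

**Definition 1** *A solution concept assigns to every $Q\ge1$ a triple $(p,\theta,\preceq)$, where $\theta:\mathbb R^Q\to\mathbb R^p$ and $\preceq$ is a partial order on $\mathbb R^p$. For $x,y\in\mathbb N^Q$ we write $x\prec y$ if $\theta(x)\preceq\theta(y)$ and $\theta(x)\ne\theta(y)$. A solution $F$ is optimal if no feasible $F'$ has $f(F')\prec f(F)$. For $Q=1$ the relation $\prec$ is required to be $<$.*

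**Definition 2** *Let $F^*$ be optimal and $\emptyset\ne I\subseteq\{1,\dots,Q\}$. The reduced problem has the feasible solutions $F$ with $f_q(F)=f_q(F^*)$ for all $q\notin I$. Its objectives are $f_q$, $q\in I$, in their original order, and it is solved with the triple for $|I|$ objectives. A concept has the **reduction property** if the optimal solutions of every reduced problem are exactly those of its feasible solutions that are optimal in the original problem.*

We identify a problem with its set of objective vectors. Every finite nonempty subset of $\mathbb N^Q$ arises from a selection problem with one group.

**Definition 3** *Let $W_Q(M)$ be the supremum of $\max_q f_q(F)$ over all optimal solutions $F$ of all problems with $Q$ objectives whose max-ordering optimum $\min_{F'}\max_q f_q(F')$ is at most $M$. The **gain** of the concept is*
$$G_Q(M)=QM-W_Q(M).$$

Regularity means $W_Q(M)=M$ for all $Q$ and $M$. An approximation factor $\alpha<Q$ gives $G_Q(M)\ge(Q-\alpha)M$. Applying Definition 3 to the problem $\{z,y\}$ yields
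$$\max_q z_q\le M\ \text{ and }\ \max_q y_q>W_Q(M)\quad\Longrightarrow\quad z\prec y. \tag{1}$$

**Example 1** Table 1 lists some concepts for $Q\ge2$ and $M\ge1$. Rounded Lex-MO rounds positive values up to powers of $1+\varepsilon$, applies Lex-MO, and breaks ties by the sum. Approximate max-ordering has $x\prec y$ if and only if $(1+\varepsilon)\max_q x_q<\max_q y_q$.

| Solution concept | Reduction | Total order | $G_Q(M)$ |
|---|---|---|---|
| Lexicographic | yes | yes | $-\infty$ |
| Sum | yes | yes | $0$ |
| Lex-MO | yes | yes | $(Q-1)M$ |
| Rounded Lex-MO | yes | yes | $\ge(Q-1-\varepsilon)M$ |
| Approximate max-ordering | no | no | $\ge(Q-1-\varepsilon)M$ |

Table 1: Solution Concepts and Their Gains

The last concept is tractable for fixed $Q$ by [10]. A large gain alone is therefore no obstacle.

## 3 Consequences of the Reduction Property

Throughout this section the concept has the reduction property. We write $x\parallel y$ if neither $x\prec y$ nor $y\prec x$.

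**Proposition 1**

1. *If $x$ and $y$ agree outside $I$, then $x\prec y$ if and only if $x_I\prec y_I$. In particular, $x\le y$ and $x\ne y$ imply $x\prec y$.*
2. *Let $Q\ge2$, $x\parallel y$ and $z\prec y$. If $x_q=y_q\ne z_q$ for some $q$, then $z\prec x$.*

Proof:
1. Both solutions of the problem $\{x,y\}$ are feasible in its reduced problem for $I$. Hence $y$ fails to be optimal in one of these problems exactly when it fails in the other. The second statement follows by changing one coordinate at a time.

2. Both solutions of $\{x,y\}$ are optimal, so both are optimal in the reduced problem that fixes $f_q=x_q$. Suppose $z\not\prec x$. Then $x$ is optimal in $\{x,y,z\}$, and fixing $f_q=x_q$ there gives the same reduced problem. Hence $y$ is optimal in $\{x,y,z\}$, contradicting $z\prec y$. □

Although Definition 1 allows partial orders, incomparability turns out to be an equivalence relation.

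**Proposition 2** *If $z\prec y$, then every $x$ satisfies $z\prec x$ or $x\prec y$.*

Proof:
By transitivity we may assume $x\parallel y$, and we show $z\prec x$. Choose $i$ with $z_i\ne y_i$. For a vector $v$, let $v^1$ and $v^2$ arise by inserting a new coordinate of value $y_i$ directly after and directly before position $i$, respectively. Then $y^1=y^2=:\hat y$. Proposition 1.1 gives $z^1,z^2\prec\hat y$ and $x^1,x^2\parallel\hat y$. It also shows that it suffices to prove $z^1\prec x^1$ or $z^2\prec x^2$.

At position $i+1$ the vectors $x^1$ and $\hat y$ agree, and $z^2$ differs from them. So $z^2\prec x^1$ by Proposition 1.2. Position $i$ gives $z^1\prec x^2$ in the same way. If $x^1\prec x^2$ or $x^2\prec x^1$, transitivity finishes the proof.

Now let $x^1\parallel x^2$. If $z_j\ne x_j$ for some $j\ne i$, then at the corresponding position $x^1$ and $x^2$ agree and $z^1$ differs. Proposition 1.2 turns $z^1\prec x^2$ into $z^1\prec x^1$. Otherwise $x$ and $z$ agree outside $i$, so $z\prec x$, $x=z$ or $x\prec z$. The last two cases would give $x\prec y$. □

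Write $x\precsim y$ for $y\not\prec x$, and $x\sim y$ for $x\parallel y$. By Proposition 2, $\precsim$ is a total preorder. Changing one block at a time gives the following **block rule**. Suppose the coordinates are partitioned into blocks and $x\precsim y$ holds on each block. Then $x\precsim y$, and $x\prec y$ if the comparison is strict on some block.

We call $y$ an **extreme optimum** of the simplex
$$\Delta(N,T)=\{y\in\mathbb N^N: y_1+\dots+y_N=T\}$$
if it maximizes $\sum_q y_q^2$ among the optimal elements of $\Delta(N,T)$.

**Definition 4** *An integer $K\ge1$ is a **pivot** if $(K,K)\prec(K+h,K-h)$ for all integers $h$ with $0<|h|\le K$.*

Around a pivot the concept insists on exact balance, as Lex-MO does. The next result shows that a large gain forces this behaviour. The statement concerns two objectives, but the proof applies the concept to very many.

**Proposition 3** *Let $Q\ge2$ and $C\ge1$, and suppose $G_Q(M)\ge QC$ for all $M\ge M_0$. Then there is a pivot $K$ with $C\le K<QM_0$.*

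Proof:
Since $W_Q\ge0$, we have $C\le M_0<QM_0$. Suppose there is no pivot in the stated range. Choose $N$ with $(N-1)/(C+1)\ge(QM_0)^2$, and let $y$ be an extreme optimum of $\Delta(N,NC)$.

First, no value $K$ with $C\le K<QM_0$ occurs twice in $y$. Otherwise choose $h$ with $0<|h|\le K$ and $(K+h,K-h)\precsim(K,K)$, and replace the two coordinates accordingly. The new vector is optimal and has a larger sum of squares.

Let $r$ be the number of coordinates below $C$. The mean of $y$ is $C$, so
$$r\le\sum_{y_q<C}(C-y_q)=\sum_{y_q>C}(y_q-C)\le rC. \tag{2}$$
At most $rC$ coordinates exceed $C$, and at most one equals $C$. Thus $N\le r+rC+1$, which gives $r\ge(QM_0)^2\ge Q$.

Next, no coordinate has a value $L\ge QM_0$. Otherwise form a block from this coordinate and $Q-1$ coordinates below $C$. Let $\sigma$ be the sum over the block and $M=\lceil\sigma/Q\rceil\ge M_0$. Then
$$QM\le L+(Q-1)(C-1)+(Q-1)=L+(Q-1)C,$$
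and hence $W_Q(M)\le QM-QC<L$. Choose $z\in\Delta(Q,\sigma)$ with all entries at most $M$. By (1), $z$ strictly precedes the block. Substituting $z$ for the block contradicts the optimality of $y$.

The coordinates above $C$ are therefore distinct and smaller than $QM_0$. Their total excess over $C$ is less than $(QM_0)^2\le r$, contradicting (2). □

## 4 Lower Bounds for Concepts with the Reduction Property

We need two reductions. The first uses many objectives and small weights.

**Proposition 4** *Let a concept have the reduction property, let $t\in\mathbb N^2$ with $t\ge(1,1)$, and let $d=\pm(1,-1)$. Suppose that*

*(a) $t\precsim t-d$ and $t\prec t+d$, or*

*(b) $t-d\sim t+d\prec t$.*

*Then finding an optimal solution of a selection problem is NP-hard when the number of objectives is part of the input, even if the weights are bounded by a constant.*

Proof:
Take a 3-SAT formula with three distinct variables in each clause. Each variable gets a group of two elements, its truth values. Each clause gets a group of seven elements, the satisfying assignments of its variables. For an occurrence of a variable in a clause, let $\xi,\zeta\in\{0,1\}$ be the values that the two groups give to the variable.

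We attach blocks of two objectives to the occurrence. An extra group with a single element contributes $t-(1,1)$ to every block. The variable group and the clause group each add one unit to one of the two objectives of the block. The block has value $t$ if the two units go to different objectives. Otherwise it has value $t+d$ or $t-d$.

In case (a) we attach two blocks and direct the units so that their values are $t+(\xi-\zeta)d$ and $t-(\xi-\zeta)d$. They equal $(t,t)$ if $\xi=\zeta$. If $\xi\ne\zeta$, the pair is strictly worse by the block rule.

In case (b) we attach one block, of value $t+(\xi+\zeta-1)d$. The two outcomes with $\xi=\zeta$ are equivalent, and they are strictly better than the outcome with $\xi\ne\zeta$.

If the formula is satisfiable, some solution has $\xi=\zeta$ at every occurrence. By the block rule it strictly precedes every solution with $\xi\ne\zeta$ somewhere. So every optimal solution gives a satisfying assignment, and one optimal solution decides the formula. □

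The second reduction starts from Partition, which asks whether given positive integers $a_1,\dots,a_m$ have a signed sum $\sum_j\pm a_j$ equal to zero. It does not need the reduction property.

**Proposition 5** *Let $t\in\mathbb N^Q$, $d\in\mathbb Z^Q$ and $R\ge1$. Suppose $t+hd\in\mathbb N^Q$ and $t\prec t+hd$ for all integers $h$ with $0<|h|\le R$. Given $t$ and $d$, a Partition instance with $\sum_j a_j\le R$ can be decided in polynomial time from one optimal solution of a selection problem with $Q$ objectives.*

Proof:
Let $|d|$ be the componentwise absolute value and $A=\sum_j a_j$. Group $j$ has the two weights $a_j(|d|+d)$ and $a_j(|d|-d)$. One further group has the single weight $t-A|d|$, which is nonnegative because $t\pm Rd\ge0$. The objective vectors are the points $t+hd$ with $h=\sum_j\pm a_j$. If $h=0$ is possible, every optimal solution has $h=0$. □

As usual, P/poly is the class of languages with polynomial-size circuits. In i.o.-P/poly the circuits need only be correct for infinitely many input lengths. We can now prove the main result.

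**Theorem 1** *Let a solution concept have the reduction property, and consider the task of finding one optimal solution of a selection problem.*

1. *If $G_Q(M)\ge1$ for a single pair $(Q,M)$, the task is NP-hard when the number of objectives is part of the input, even with bounded weights.*
2. *If $G_Q(M)\ge M^\varepsilon$ for some $Q$, some $\varepsilon>0$ and all large $M$, the task has no polynomial-time algorithm for two objectives, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
3. *If $G_Q(M)\to\infty$ as $M\to\infty$ for some $Q$, the task has no polynomial-time algorithm for two objectives, unless $\mathrm{NP}\subseteq\text{i.o.-P/poly}$.*

Proof:
Since $G_1=0$, we have $Q\ge2$ in all three parts.

1. Let $y$ be an extreme optimum of $\Delta(Q,QM)$. By (1), the vector $(M,\dots,M)$ strictly precedes every vertex of this simplex. So $y$ is not a vertex, and there are $i\ne j$ with $y_i\ge y_j\ge1$. Let $d$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Both $y+d$ and $y-d$ lie in the simplex, and $y+d$ has a larger sum of squares than $y$. Hence $y\precsim y-d$ and $y\prec y+d$. Deleting the other coordinates gives case (a) of Proposition 4.

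2. Apply Proposition 3 with $C=2^n$ and $M_0=O(2^{n/\varepsilon})$. It gives a pivot $K\ge2^n$ with $O(n)$ bits. Use $K$ as advice, and apply Proposition 5 with $t=(K,K)$, $d=(1,-1)$ and $R=K$. A polynomial-time algorithm for the task then yields polynomial-size circuits for Partition on inputs of length at most $n$.

3. Proposition 3 gives infinitely many pivots $K$. As in part 2, each yields a circuit of size polynomial in $n=\lfloor\log_2K\rfloor$ for Partition on inputs of length at most $n$. A language in NP reduces to Partition, with inputs of length $m\ge2$ mapped to length at most $m^k$ for some $k$. It thus has polynomial-size circuits for the infinitely many lengths $m=\lfloor n^{1/k}\rfloor$. □

In particular, parts 1 and 2 apply to every concept with the reduction property that approximates max-ordering within a factor $\alpha<Q$ for some $Q$. This includes rounded Lex-MO with $\varepsilon<Q-1$.

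Part 1 is best possible, because the sum has gain $0$. The following example shows that part 3 is best possible as well.

**Example 2** Fix an integer $C\ge1$. Let $u(a)=a+\max\{a-2C,0\}$, and compare vectors by $\theta(y)=\sum_q u(y_q)$. This concept has the reduction property, since fixed objectives only add a constant to $\theta$.

Let the max-ordering optimum be at most $M$, where $M\ge2C$. If $y$ is optimal and $L=\max_q y_q$, then
$$2L-2C\le u(L)\le\theta(y)\le Q(2M-2C).$$
Hence $G_Q(M)\ge(Q-1)C$.

Moreover $\theta(y)=2\sum_q y_q-\sum_q\min\{y_q,2C\}$. Dynamic programming finds, for each vertex and each of the $(2C+1)^Q$ vectors $(\min\{y_q,2C\})_q$, a path of least total sum. An optimal path is therefore found in polynomial time for fixed $Q$.

We call a concept **symmetric** if no vector strictly precedes a permutation of itself. For such concepts, tractability can take the place of regularity in a characterization.

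**Theorem 2** *A symmetric solution concept with the reduction property either orders all vectors by their sums, or has an NP-hard selection problem when the number of objectives is part of the input, even with bounded weights.*

Proof:
For $a\ge1$, symmetry gives $(a-1,a+1)\sim(a+1,a-1)$. If $(a,a)$ is strictly better or strictly worse than these vectors, Proposition 4 applies. So assume all three are equivalent for every $a\ge1$.

Write $a\approx b$ if $(a+1,b)\sim(a,b+1)$. This relation is reflexive and symmetric because the concept is symmetric. It is also transitive. Indeed, $a\approx b\approx c$ gives
$$(a+1,b,c)\sim(a,b+1,c)\sim(a,b,c+1),$$
and the middle coordinate can be deleted.

Our assumption says $a\approx a+1$ for all $a\in\mathbb N$, so $a\approx b$ for all $a,b$. Moving a unit between two coordinates therefore preserves equivalence, and vectors with equal sums are equivalent. By Proposition 1.1 a smaller sum is strictly better. □

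Symmetry cannot be dropped, as lexicographic optimization shows.

## 5 Concepts for a Single Number of Objectives

So far the concept had to be defined for all numbers of objectives. We now fix $Q$ and a single triple $(p,\theta,\preceq)$, and we consider two alternative assumptions.

**Total order** Here $Q\ge2$ and $\preceq$ is total, so the optimal value of $\theta$ is unique. This covers every real-valued scalarizing function and every lexicographic sequence of such functions.

**Weak reduction** Here $Q\ge3$, and Definition 2 is required only when one objective is fixed. The reduced problem may be solved by any rule that depends on its objective vectors, the index of the fixed objective and the fixed value. This allows, for instance, weights that stay attached to their objectives. The proof of Proposition 1.2 remains valid under this assumption.

**Proposition 6** *Assume a total order or weak reduction. Let $R\ge1$, $M\ge2$ and*
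$$G:=G_Q(M)>512\,QR^2\ln(M+1).$$
*Then there are $t$ and $d$ as in Proposition 5, with entries of absolute value at most $QM$.*

Proof:
Name the two vectors $(M,\dots,M)$ and $(M-1,\dots,M-1)$ as $z$ and $y^0$ in such a way that $z\not\prec y^0$. Put
$$S=\{y\in\mathbb N^Q:\ y\equiv y^0 \pmod 2,\ z\not\prec y\}.$$
Then $y^0\in S$, and $S\subseteq[0,QM-G]^Q$ by (1). Let $t$ maximize over $S$ the convex function
$$\Phi(y)=\sum_q\bigl(y_q-\gamma\ln(y_q+1)\bigr),\qquad \gamma=\frac{G}{4Q\ln(M+1)}>128R^2.$$
We have
$$\sum_q t_q\ge\Phi(t)\ge\Phi(y^0)\ge QM-Q-G/4\ge QM-G/2.$$
Let $t_i\ge t_j$ be the two largest coordinates of $t$, and put $b=t_j$. Since $t_i\le QM-G$, we get $b\ge G/(2Q)\ge2\gamma>8R$.

The partial derivatives $g_q=1-\gamma/(t_q+1)$ of $\Phi$ at $t$ satisfy $1/2\le g_j\le g_i\le1$. Let $D=\lfloor b/(4R)\rfloor\ge b/(8R)$, and let $D'\in[0,D]$ be an integer nearest to $Dg_j/g_i$. Define $d_i=2D'$, $d_j=-2D$ and $d_q=0$ otherwise. Then
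$$|\nabla\Phi(t)\cdot d|=2|g_iD'-g_jD|\le1.$$

For $|h|\le R$, each coordinate of $hd$ has absolute value at most $b/2$, so $t+hd\in\mathbb N^Q$. On $[b/2,3b/2]$ the second derivative of the $j$-th summand of $\Phi$ is at least $\gamma/(2b)^2$. For $0<|h|\le R$ this gives
$$\Phi(t+hd)-\Phi(t)\ge-|h|+\frac12\cdot\frac{\gamma}{4b^2}(2Dh)^2\ge-|h|+\frac{\gamma h^2}{128R^2}>0.$$
Thus $t+hd\notin S$. Since $d$ is even, this means $z\prec t+hd$, whereas $z\not\prec t$.

For a total order, $t\prec t+hd$ follows at once. Now assume weak reduction. The relation $t+hd\prec t$ is impossible, since it would give $z\prec t$. Suppose $t\parallel t+hd$, and choose $q\notin\{i,j\}$. The two vectors agree at $q$, and $z_q\ne t_q$ by parity. Proposition 1.2 then gives $z\prec t$, a contradiction. Hence $t\prec t+hd$. □

The non-uniform exponential time hypothesis states that, for some $\delta>0$, 3-SAT with $n$ variables has no circuits of size $O(2^{\delta n})$.

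**Theorem 3** *Fix $Q$ and a triple that satisfies the total order or the weak reduction assumption. Suppose an optimal solution of every selection problem with $Q$ objectives can be found in polynomial time.*

1. *If $G_Q(M)\ge M^\varepsilon$ for some $\varepsilon>0$ and all large $M$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *If $G_Q(M)/(\log M)^k\to\infty$ for every $k$, then the non-uniform exponential time hypothesis fails.*

Proof:
1. For $R=2^n$, Proposition 6 applies with some $M=2^{O(n)}$. Use $t$ and $d$ as advice in Proposition 5.

2. Fix $\delta>0$. By the sparsification lemma [7], a 3-SAT formula with $n$ variables can be rewritten in time $2^{\delta n}n^{O(1)}$ as a disjunction of at most $2^{\delta n}$ such formulas with $O_\delta(n)$ clauses each. The standard reduction through Subset Sum uses a number of digits linear in the number of variables and clauses. It turns each of these formulas into a Partition instance with total at most $R=2^{cn}$, where $c$ depends only on $\delta$.

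Let $M=2^{\lceil2^{\delta n}\rceil}$, and choose $k$ with $(k-1)\delta>2c$. For large $n$,
$$G_Q(M)\ge(\log_2M)^k>512\,QR^2\ln(M+1).$$
Propositions 6 and 5 now give selection problems of length $2^{\delta n}n^{O(1)}$. Solving them yields circuits of size $2^{O(\delta n)}$ for 3-SAT, where the constant in the exponent does not depend on $\delta$. Since $\delta$ was arbitrary, the hypothesis fails. □

For total orders, part 2 is best possible.

**Example 3** Fix $Q\ge2$ and $k\ge1$. Let $c(s)=\lceil\log_2(s+1)\rceil^k$ and $\sigma(y)=\sum_q y_q$, and minimize
$$\theta(y)=\max\Bigl\{\sigma(y),\ \max_q y_q+c(\sigma(y))\Bigr\}.$$
Let $M$ be so large that $M+c(QM)\le QM$. If the max-ordering optimum is at most $M$, every optimal $y$ has $\theta(y)\le QM$. Then either $\max_q y_q<M$ or $\max_q y_q\le QM-c(M)$. In both cases $\max_q y_q\le QM-c(M)$, so $G_Q(M)\ge(\log_2M)^k$.

For the algorithm, put $\rho_q(y)=\sigma(y)-y_q$, which is additive along paths. Then
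$$\theta(y)=\sigma(y)+\max\Bigl\{0,\ c(\sigma(y))-\min_q\rho_q(y)\Bigr\}.$$
Let $\bar c$ be the value of $c$ at the total of all weights. It is polynomial in the input length. Once the vector $(\min\{\rho_q,\bar c\})_q$ is fixed, $\theta$ is an increasing function of $\sigma$. Dynamic programming minimizes $\sigma$ for each of these $(\bar c+1)^Q$ vectors, and so finds an optimal path in polynomial time.

## 6 Conclusions

Table 2 shows the largest gain over the sum that a tractable concept can guarantee for all large $M$, on selection problems and on paths in acyclic digraphs. The first three rows are tight under the stated assumptions.

| Requirement | Number of objectives | Attainable gain | Assumption for the lower bound |
|---|---|---|---|
| Reduction for all $Q$ | part of the input | $0$ | $\mathrm P\ne\mathrm{NP}$ |
| Reduction for all $Q$ | fixed, at least 2 | any constant | $\mathrm{NP}\not\subseteq\text{i.o.-P/poly}$ |
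| Total order | fixed, at least 2 | any power of $\log M$ | non-uniform exponential time hypothesis |
| None | fixed, at least 2 | $(Q-1-\varepsilon)M$, by [10] | – |

Table 2: Gains of Tractable Solution Concepts

The thresholds are necessary conditions only, and a concept with a small gain can still be hard. Under weak reduction alone we have not located the threshold between constant and polylogarithmic gain.

For an explicit list of alternatives, Lex-MO offers the best worst objective, the reduction property and a unique optimal value together. For implicitly given feasible sets, a fixed $Q\ge2$ and polynomial running time, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the decision maker has to choose:

- keep the reduction property or a total order, and accept the factor $Q$ of the sum, or
- give up both, and obtain the factor $1+\varepsilon$.
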